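# Carathéodory numbers and surrogate duality for quasiconvex vector minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The surrogate dual of a quasiconvex vector minimization problem over a closed convex cone $K$ has a single linear constraint. Its objective, however, is a maximum over all extreme rays of the dual of the ordering cone $D$. We determine how many of these rays are needed. Let $D$ be a pointed closed convex cone with nonempty interior in a linear topological space, and let the objective be $D$-quasiconvex and $D$-upper semicontinuous. For every $n\le\infty$, the least number of extreme functionals (or weak\* limits of them) that gives a solvable dual without gap for all problems with $\dim K\le n$ is the Carathéodory number of the $n$-skeleton of a base of the dual cone. Affine objectives already require this number, which can be much smaller than the bound $n+1$ given by Helly's theorem. No differentiability and no ideal point are assumed. We deduce strong duality, converse duality up to closure and, for polyhedral $D$, a multiplier theorem without derivatives.

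**Keywords** Vector optimization · Quasiconvexity · Surrogate duality · Helly number · Carathéodory number

**Mathematics Subject Classification** Primary 90C29 · Secondary 90C46 · 52A35 · 26B25

## 1 Introduction

A dual problem supplies certificates of optimality, and it is most useful when these certificates are small. In convex vector minimization, one linear functional from the dual cone $D^+$ certifies weak minimality. For quasiconvex objectives this fails, since the upper image need not be convex and weighted sums need not be quasiconvex. What remains true is that each *extreme* functional of $D^+$ turns the objective into a quasiconvex scalar criterion. We ask how many of these criteria a certificate must contain.

Three lines of earlier work bear on this question.

- *Surrogate duality* (Luenberger 1968; Greenberg and Pierskalla 1970) replaces many constraints by one. Martínez-Legaz and Sosa (2022) developed it for minimization over a closed convex cone $K$, and Martínez-Legaz and Tammer (2026) extended it to vector objectives. Their dual has one linear constraint, but its nonlinear scalarization is the maximum of all the extreme criteria. They assume an ideal point, and they leave the removal of this assumption and converse duality open.

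- *Helly-type reductions* use the dimension of the decision space. Benoist et al. (2003) characterized cone-quasiconvexity by the extreme criteria; see also Günther and Popovici (2019). A quasiconvex vector inequality is therefore a semi-infinite scalar system, as in Suzuki and Kuroiwa (2013). In $n$ variables, Helly's theorem reduces such systems to $n+1$ inequalities under suitable regularity conditions (Ben-Tal et al. 1979; Borwein 1981; see also Popovici 2008). This bound ignores $D$ and gives nothing when $n=\infty$.

- *Carathéodory-type reductions* use the geometry of $D^+$. For an affine objective, one chooses an extreme Lagrange multiplier, which lies in a face of small dimension (Dubins 1962), and decomposes it into extreme functionals. The rank bound of Barvinok (1995) and Pataki (1998) arises in this way. Following Arrow and Enthoven (1961), one can argue similarly at a minimizer of differentiable quasiconvex criteria with nonvanishing gradients. General quasiconvex functions have jumps and flat pieces, and this argument then has no multiplier to start from.

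We prove that the third reduction holds under the quasiconvexity and semicontinuity assumptions of the first, and that it is optimal for every cone and every dimension. Let $B$ be a weak\* compact base of $D^+$ and $E$ the closure of its set of extreme points. Let $\kappa_n(D)$ be the least $m$ such that every point in a face of $B$ of dimension at most $n$ is a convex combination of $m$ points of $E$. Our main result, Theorem 11, is the following.

> *The scalarized surrogate dual with one linear constraint and $m$ criteria from $E$ is solvable and has no gap, for every $D$-quasiconvex, $D$-upper semicontinuous problem with $\dim K\le n$, if and only if $m\ge\kappa_n(D)$.*

If the image space has dimension $p$, then $p$ criteria therefore suffice, even with infinitely many variables and infinitely many extreme rays. For the order of polynomials of degree at most $q\ge2$ on an interval, $\lfloor q/2\rfloor+1$ criteria suffice. We know of no earlier determination of the optimal number for general cones.

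The main new tool is Lemma 6, on a function that has several decompositions into quasiconvex summands. Together with a fixed point argument, it takes the place of the missing multiplier rule.

Section 2 fixes the notation, and Sect. 3 introduces the numbers $\kappa_n(D)$. Section 4 contains a covering theorem and a theorem of the alternative. The duality statements are proved in Sect. 5, particular cones are treated in Sect. 6, and Sect. 7 lists some open questions.

## 2 Preliminaries

Throughout, $X$ and $Y\ne\{0\}$ are real linear topological spaces, and $D\subset Y$ is a pointed closed convex cone with nonempty interior. We fix $k\in\operatorname{int}D$ and write $y\le_D y'$ if $y'-y\in D$. Dual cones are denoted by $D^+$ and $K^+$. The space $Y^*$ carries the weak\* topology, and $\langle f,w\rangle:=w\circ f$.

The letter $m$ denotes a positive integer, and $n\in\{0,1,\dots\}\cup\{\infty\}$. For $n=\infty$, the condition $\dim K\le n$ imposes no restriction. We write $\operatorname{conv}_m S$ for the set of convex combinations of at most $m$ points of $S$. It is compact whenever $S$ is. Polytopes in $X$ always carry their Euclidean topology, for which the inclusion into $X$ is continuous.

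**Definition 1** (*Weak minimality and maximality*) For $S\subseteq Y$, put
$$\operatorname{WMIN}(S,D):=S\setminus(S+\operatorname{int}D),\qquad \operatorname{WMAX}(S,D):=S\setminus(S-\operatorname{int}D).$$
A point $x_0\in K$ is weakly efficient for $f$ on $K$ if $f(x_0)\in\operatorname{WMIN}(f(K),D)$.

**Definition 2** Let $C\subseteq X$ be convex. A function $f:C\to Y$ is *$D$-quasiconvex* if all the sets $f^{-1}(y-D)$, $y\in Y$, are convex. It is *$D$-upper semicontinuous* ($D$-uppsc) if all the sets $f^{-1}(y-\operatorname{int}D)$ are open in $C$.

The second notion is that of Martínez-Legaz and Tammer (2026). If $f$ is $D$-uppsc, $a\in C$ and $\delta>0$, then
$$f(x)\le_D f(a)+\delta k\quad\text{for all }x\in C\text{ near }a.\tag{1}$$
In particular, $\langle f,w\rangle$ is upper semicontinuous for every $w\in D^+$.

## 3 Scalarization by extreme functionals

Put
$$B:=\{w\in D^+\mid\langle k,w\rangle=1\},\qquad E:=\operatorname{cl}\operatorname{ext}B .$$
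The set $B$ is nonempty, convex and compact. The usual nonlinear scalarizing functional (see Göpfert et al. 2023) satisfies
$$\varphi(y):=\inf\{t\in\mathbb R\mid y\in tk-D\}=\max_{w\in B}\langle y,w\rangle=\max_{u\in E}\langle y,u\rangle.\tag{2}$$
Moreover, $-D=\{\varphi\le0\}$ and $-\operatorname{int}D=\{\varphi<0\}$.

The next result is due to Benoist et al. (2003) in Banach spaces. We include a proof for our setting.

**Proposition 3** *Let $C\subseteq X$ be convex. A function $f:C\to Y$ is $D$-quasiconvex if and only if $\langle f,u\rangle$ is quasiconvex for every $u\in E$.*

**Proof** By (2), $f^{-1}(y-D)$ is an intersection of sublevel sets of the functions $\langle f,u\rangle$. This proves sufficiency.

For necessity it is enough to treat $u\in\operatorname{ext}B$, because pointwise limits preserve quasiconvexity. The function
$$q(y_1,y_2):=\inf\{\langle y,u\rangle\mid y_1\le_Dy,\ y_2\le_Dy\}$$
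is finite and sublinear on $Y\times Y$. Fix $x_1,x_2\in C$. By the Hahn–Banach theorem, $q$ has a linear minorant $(y_1,y_2)\mapsto u_1(y_1)+u_2(y_2)$ that is exact at $(f(x_1),f(x_2))$.

From $q(y,y)=\langle y,u\rangle$ we get $u_1+u_2=u$. Since $q(-d,0)=q(0,-d)=0$ for $d\in D$, both $u_i$ are nonnegative on $D$, and hence continuous. Extremality gives $u_1=\lambda u$ and $u_2=(1-\lambda)u$ for some $\lambda\in[0,1]$.

For $x\in[x_1,x_2]$, every common upper bound of $f(x_1)$ and $f(x_2)$ is an upper bound of $f(x)$. Therefore
$$\langle f(x),u\rangle\le q(f(x_1),f(x_2))\le\max_{i=1,2}\langle f(x_i),u\rangle.\qquad\square$$

For $w\in B$, consider the linear space
$$L(w):=\{v\in Y^*\mid w\pm tv\in B\text{ for some }t>0\}.$$
The smallest face of $B$ containing $w$ is $B\cap(w+L(w))$.

**Definition 4** The *$n$-skeleton* of $B$ is $B^{(n)}:=\{w\in B\mid\dim L(w)\le n\}$, with $B^{(\infty)}:=B$. Its *Carathéodory number* is
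$$\kappa_n(D):=\inf\{m\mid B^{(n)}\subseteq\operatorname{conv}_mE\},\qquad\inf\emptyset:=\infty .$$

Changing $k$ only rescales the elements of $B$, so $\kappa_n(D)$ does not depend on $k$. If $\operatorname{ext}B$ is closed, then $\kappa_\infty(D)$ is the usual Carathéodory number of $D^+$; see Ito and Lourenço (2017).

**Proposition 5** *One has $\kappa_n(D)\le\min\{n+1,\dim Y\}$.*

**Proof** If $\dim L(w)=r<\infty$, the smallest face containing $w$ is compact and has dimension $r$. By the theorems of Minkowski and Carathéodory, $w\in\operatorname{conv}_{r+1}\operatorname{ext}B$. If $\dim Y<\infty$, then also $r\le\dim B=\dim Y-1$. $\square$

## 4 Quasiconvex systems and their finite subsystems

A quasiconvex function is locally monotone along the directions that point into a lower open level set. This observation is familiar from the differentiability theory of such functions; see Chabrillac and Crouzeix (1987). We apply it to several decompositions of one sum at the same time.

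**Lemma 6** *Let $Q=\operatorname{conv}\{x_1,\dots,x_s\}$. For each $j$, let $g_{j1},\dots,g_{jm_j}:Q\to\mathbb R$, with $m_j\ge1$, be quasiconvex and upper semicontinuous, and let $g_{ji}(x_j)<0$ for all $i$. Suppose that*
$$H:=g_{j1}+\dots+g_{jm_j}$$
*does not depend on $j$. Then $\min_{j,i}g_{ji}(x)<0$ for every $x\in Q$.*

**Proof** Suppose that all $g_{ji}$ are nonnegative at some point of $Q$. Write this point as a convex combination of the $x_j$, discard the indices of weight zero, and compose the functions with $\theta\mapsto\sum_j\theta_jx_j$. We may thus assume that $Q$ is the standard simplex with vertices $x_j=e_j$, and that
$$R:=\{\theta\in\operatorname{ri}Q\mid g_{ji}(\theta)\ge0\text{ for all }j,i\}$$
is nonempty. In particular $s\ge2$.

The set $R$ is closed in $\operatorname{ri}Q$. We show that it is also open. It then equals $\operatorname{ri}Q$, and upper semicontinuity gives $g_{ji}(e_j)\ge0$, a contradiction.

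Fix $\theta\in R$. All balls below are open balls in $\operatorname{aff}Q$, and all directions are parallel to $\operatorname{aff}Q$. Let $M:=\max_jm_j$, and choose $\beta>0$ with $g_{ji}(e_j)<-\beta$ for all $j,i$. By upper semicontinuity there are $\tau\in(0,1)$ and $r>0$ such that, with $d_j:=\tau(e_j-\theta)$,

- for each $j$, the ball of radius $2r$ about $\theta+d_j$ lies in $Q$, and $g_{ji}<-\beta$ on it for all $i$;
- the ball $V$ of radius $r$ about $\theta$ lies in $Q$, and $g_{ji}\le g_{ji}(\theta)+\beta/M$ on $V$ for all $j,i$.

Let $z\in V$ satisfy $H(z)\ge H(\theta)$. Subtracting the upper bounds for the other summands from $H(z)$, we get
$$g_{ji}(z)\ge g_{ji}(\theta)-(M-1)\beta/M>-\beta .$$
If $|d-d_j|<r$, then $g_{ji}(z+d)<-\beta<g_{ji}(z)$. For $t\ge0$, the point $z$ lies between $z-td$ and $z+d$. Hence, for such $z$, quasiconvexity yields
$$g_{ji}(z-td)\ge g_{ji}(z)\ \text{ for all }i,\quad\text{whenever }|d-d_j|<r,\ t\ge0,\ z-td\in V.\tag{3}$$
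Summing over $i$ gives $H(z-td)\ge H(z)$. So (3) can be applied again at the point $z-td$, with any index $j$.

Let $h$ be a direction, so that $\sum_jh_j=0$. Put $\lambda:=|h|/\min_j\theta_j$ and $t_j:=(\lambda\theta_j-h_j)/\tau\ge0$. Then
$$h=-\sum_jt_jd_j,\qquad\sum_jt_j|d_j|\le\gamma|h|,\qquad\text{where }\gamma:=2/\min_j\theta_j .$$
Let $V'$ be the ball of radius $r/(3\gamma)$ about $\theta$. Any $z\in V'$ can be joined to any $z'\in V'$ inside $V$ by successive steps $-t_jd_j$. Thus $H(z)\ge H(\theta)$ implies $H(z')\ge H(z)$. Taking first $z=\theta$ and then $z'=\theta$, we see that $H$ is constant on $V'$.

Consequently, all the inequalities in (3) are equalities when $z,z-td\in V'$. Fix $j$ and choose $t>0$ with $\theta-td_j\in V'$. For $z\in V'$ with $|z-\theta|<tr$, the direction $d:=d_j+(z-\theta)/t$ gives
$$g_{ji}(z)=g_{ji}(\theta-td_j)\quad\text{for all }i.$$
So every $g_{ji}$ is constant near $\theta$, and $R$ is open. $\square$

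The next lemma brings in the dimension. It rests on the estimate of Anderson and Klee (1952) for the singular points of a convex function. We include the short argument by proximal mappings; compare Alberti and Ambrosio (1999).

**Lemma 7** *Let $Y_0\subseteq Y$ be a finite-dimensional subspace containing $k$, and let $\pi:Y^*\to Y_0^*$ be the restriction map. For $y\in Y_0$, let $M(y)$ be the set of maximizers of $\langle y,\cdot\rangle$ on $\pi(B)$. Let $P$ be a polytope with $\dim P\le n$, and let $F:P\to Y_0$ be Lipschitz. Then, for almost every $b\in Y_0$,*
$$M(F(x)+b)\subseteq\pi(B^{(n)})\quad\text{for all }x\in P.$$

**Proof** We may assume $n<\infty$. Suppose first that $\dim M(y)\le n$ and $\bar w\in M(y)$. Let $w$ be an extreme point of the compact convex set $B\cap\pi^{-1}(\bar w)$. By extremality, $\pi$ is injective on $L(w)$. If $v\in L(w)$, then the points $\bar w\pm t\pi(v)$ lie in $\pi(B)$ for small $t$, and hence in $M(y)$. Therefore $\dim L(w)\le n$, and $\bar w\in\pi(B^{(n)})$.

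It remains to show that $\Sigma-F(P)$ is a null set, where $\Sigma:=\{y\in Y_0\mid\dim M(y)>n\}$. Identify $Y_0$ and its dual with $\mathbb R^N$. If $n\ge N-1$, then $\Sigma=\emptyset$, so assume $n<N-1$.

By (2), $M$ is the subdifferential of $\varphi|_{Y_0}$. The proximal mapping $\Pi:=(\mathrm{Id}+M)^{-1}$ is Lipschitz on $\mathbb R^N$ and maps $y+M(y)$ to $y$. If $y\in\Sigma$, the projection of $y+M(y)$ onto some $n+1$ coordinates has interior points, so it contains a rational point. Thus $\Sigma$ is covered by countably many sets $\Pi(A)$, with $A$ an affine subspace of dimension $N-n-1$. Each set $\Pi(A)-F(P)$ is a Lipschitz image of $A\times P$, which has dimension at most $N-1$. It is therefore null. $\square$

**Theorem 8** (Covering theorem) *Let $K\subseteq C\subseteq X$ be convex sets with $\dim K\le n$, and let $f:C\to Y$ be $D$-uppsc. Let $x_1,\dots,x_s\in C$ and compact sets $E_1,\dots,E_s\subseteq B$ satisfy the following conditions for some $m$:*

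*(a) for every $j$ and every $u\in E_j$, the function $\langle f,u\rangle$ is quasiconvex and $\langle f(x_j),u\rangle<0$;*

*(b) for every $w\in B^{(n)}$, the set $\operatorname{conv}\{x_j\mid w\in\operatorname{conv}_mE_j\}$ meets $K$.*

*Then $f(x)\in-\operatorname{int}D$ for some $x\in K$.*

**Proof** Suppose that $\varphi\circ f\ge0$ on $K$. Put $B_j:=\operatorname{conv}_mE_j$, and let $\mathcal J$ be the finite family of the index sets $\{j\mid w\in B_j\}$, $w\in B^{(n)}$. For $J\in\mathcal J$, put $B_J:=\bigcap_{j\in J}B_j$ and use (b) to choose
$$z_J\in K\cap\operatorname{conv}\{x_j\mid j\in J\}.$$
The sets $B_J$ are nonempty and compact, and they cover $B^{(n)}$. The polytope $P:=\operatorname{conv}\{z_J\mid J\in\mathcal J\}$ lies in $K$, so $\dim P\le n$.

*Step 1: Approximation.* Fix $\varepsilon>0$ and a finite-dimensional subspace $Z\subseteq Y$. By (1), there are finitely many points $a_l\in P$ and relatively open sets $V_l$ covering $P$ such that
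$$|x-a_l|<\varepsilon\quad\text{and}\quad f(x)\le_Df(a_l)+\varepsilon k\qquad\text{for }x\in V_l.$$
Take a Lipschitz partition of unity $(p_l)$ subordinate to this cover, and put $F:=\sum_lp_lf(a_l)$. Then $f\le_DF+\varepsilon k$ on $P$.

Let $Y_0$ be spanned by $Z$, $k$ and the vectors $f(a_l)$. Choose $b$ as in Lemma 7 with $-\varepsilon k\le_Db\le_D\varepsilon k$. This is possible because the order interval is a neighbourhood of zero. Then
$$\varphi(F(x)+b)\ge-2\varepsilon\quad\text{for all }x\in P.\tag{4}$$

*Step 2: A fixed point.* For $\bar w\in\pi(B)$, let $\Gamma(\bar w)$ be the convex hull of those $z_J$ for which $\operatorname{dist}(\bar w,\pi(B_J))$ is minimal. The correspondence
$$(x,\bar w)\mapsto\Gamma(\bar w)\times M(F(x)+b)$$
on $P\times\pi(B)$ has closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(x,\bar w)$.

By the choice of $b$, we have $\bar w\in\pi(B^{(n)})$, so the minimal distance is zero. With $I:=\{j\mid\bar w\in\pi(B_j)\}$, it follows that
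$$x\in\operatorname{conv}\{x_j\mid j\in I\}.$$
For each $j\in I$, repeating points if necessary, write
$$\bar w=\pi\Big(\sum_{i=1}^m\lambda_{ji}u_{ji}\Big),\qquad u_{ji}\in E_j,\quad\lambda_{ji}>0,\quad\sum_i\lambda_{ji}=1.\tag{5}$$
Since $\bar w$ maximizes $\langle F(x)+b,\cdot\rangle$ on $\pi(B)$, so does each $\pi(u_{ji})$. Hence (2) and (4) give
$$\langle F(x),u_{ji}\rangle\ge-3\varepsilon\qquad(j\in I,\ 1\le i\le m).\tag{6}$$

*Step 3: Passage to the limit.* Direct the pairs $(\varepsilon,Z)$ by decreasing $\varepsilon$ and increasing $Z$. By compactness there is a subnet along which $I$ is constant and
$$x\to\bar x,\qquad\lambda_{ji}\to\bar\lambda_{ji},\qquad u_{ji}\to\bar u_{ji}\in E_j.$$
Here $\bar x\in P\cap Q$, where $Q:=\operatorname{conv}\{x_j\mid j\in I\}$. Every $y\in Y$ eventually belongs to $Y_0$. Therefore, by (5), the functional $\sum_i\bar\lambda_{ji}\bar u_{ji}$ does not depend on $j\in I$.

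Let $\delta>0$. The points $a_l$ with $p_l(x)>0$ lie within $\varepsilon$ of $x$. By (1) at $\bar x$, we eventually have $F(x)\le_Df(\bar x)+\delta k$. Then (6) gives $\langle f(\bar x),u_{ji}\rangle\ge-3\varepsilon-\delta$. Passing to the limit and then letting $\delta\to0$, we obtain
$$\langle f(\bar x),\bar u_{ji}\rangle\ge0\quad\text{for all }j\in I\text{ and all }i.$$
This contradicts Lemma 6, applied on $Q$ to the functions $g_{ji}:=\bar\lambda_{ji}\langle f,\bar u_{ji}\rangle$ with $\bar\lambda_{ji}>0$. $\square$

**Theorem 9** (Theorem of the alternative) *Let $K\subseteq X$ be a nonempty convex set with $\dim K\le n$. Let $f:K\to Y$ be $D$-quasiconvex and $D$-uppsc, and let $m\ge\kappa_n(D)$. For every $y\in Y$, exactly one of the following holds:*

*(i) $f(x)\in y-\operatorname{int}D$ for some $x\in K$;*

*(ii) there are $u_1,\dots,u_m\in E$ such that $\max_i\langle f(x)-y,u_i\rangle\ge0$ for all $x\in K$.*

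**Proof** We may assume $y=0$. By (2), the two statements exclude each other.

Suppose that (ii) fails. Then the open sets
$$\{u\in E\mid\langle f(x),u\rangle<-\delta\}^m,\qquad x\in K,\ \delta>0,$$
cover the compact space $E^m$. Take a finite subcover, indexed by pairs $(x_j,\delta_j)$, and put
$$E_j:=\{u\in E\mid\langle f(x_j),u\rangle\le-\delta_j\}.$$
Then $B^{(n)}\subseteq\operatorname{conv}_mE=\bigcup_j\operatorname{conv}_mE_j$. In view of Proposition 3, Theorem 8 applies with $C=K$ and gives (i). $\square$

## 5 Duality assertions with the least number of criteria

### 5.1 Primal and dual vector optimization problems

We study the problem
$$f(x)\to\min\ \text{w.r.t. }D,\qquad x\in K.\tag{VP}$$
We call (VP) *admissible* if $K\subseteq X$ is a nonempty closed convex cone and $f:X\to Y$ is $D$-quasiconvex and $D$-uppsc. Its dual with $m$ criteria is
$$y\to\max\ \text{w.r.t. }D,\qquad y\in\Psi_m,\tag{VD$_m$}$$
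where
$$\Psi_m:=\Big\{y\in Y\ \Big|\ \exists x^*\in K^+,\ \exists u_1,\dots,u_m\in E:\ \inf_{\langle x,x^*\rangle\ge0}\ \max_{1\le i\le m}\langle f(x)-y,u_i\rangle\ge0\Big\}.$$
The inner problem has one linear constraint and, by Proposition 3, $m$ quasiconvex criteria. Every $x\in K$ is feasible for it, so (2) gives
$$\Psi_m\subseteq Y\setminus(f(K)+\operatorname{int}D).\tag{7}$$

The linear constraint comes from the usual separation step of surrogate duality.

**Lemma 10** *If an open convex set $G\subseteq X$ is disjoint from a nonempty convex cone $K$, then there is $x^*\in K^+$ with $\langle x,x^*\rangle<0$ for all $x\in G$.*

**Proof** If $G=\emptyset$, take $x^*=0$. Otherwise there are $x^*\in X^*$ and $\alpha\in\mathbb R$ with $x^*<\alpha$ on $G$ and $x^*\ge\alpha$ on $K$. Since $K$ is a cone, $x^*\in K^+$ and $\alpha\le0$. $\square$

### 5.2 Duality statements for the scalarized problems

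For $a\in Y$, consider the pair
$$\inf_{x\in K}\varphi(f(x)-a),\tag{P$_a$}$$
$$\sup_{x^*\in K^+,\ u_1,\dots,u_m\in E}\ \ \inf_{\langle x,x^*\rangle\ge0}\ \max_{1\le i\le m}\langle f(x)-a,u_i\rangle.\tag{D$_a^m$}$$
The value of $(\mathrm D_a^m)$ never exceeds that of $(\mathrm P_a)$. In our main theorem, $Y$ and $D$ are fixed, while $X$, $K$ and $f$ vary.

**Theorem 11** *For a positive integer $m$ and $0\le n\le\infty$, the following statements are equivalent:*

*(i) $m\ge\kappa_n(D)$.*

*(ii) For every admissible problem with $\dim K\le n$, one has $\Psi_m=Y\setminus(f(K)+\operatorname{int}D)$.*

*(iii) For every admissible problem with $\dim K\le n$ and every $a\in Y$, the problems $(\mathrm P_a)$ and $(\mathrm D_a^m)$ have the same value, and $(\mathrm D_a^m)$ has an optimal solution.*

*(iv) The equality in (ii) holds whenever $K=X$, $\dim X\le n$, and $f$ is continuous and affine.*

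**Proof** (i)⇒(ii). Let $y\notin f(K)+\operatorname{int}D$. By Theorem 9, there are $u_1,\dots,u_m\in E$ such that
$$G:=\{x\in X\mid\langle f(x)-y,u_i\rangle<0\text{ for all }i\}$$
does not meet $K$. This set is open and convex, so Lemma 10 shows that $y\in\Psi_m$. The other inclusion is (7).

(ii)⇒(iii). Let $t$ be the value of $(\mathrm P_a)$. If $t=-\infty$, every dual feasible point is optimal. Otherwise $a+tk\notin f(K)+\operatorname{int}D$, so $a+tk\in\Psi_m$. The corresponding $x^*,u_1,\dots,u_m$ have dual value at least $t$.

(iii)⇒(iv). Continuous affine functions give admissible problems. If $y\notin f(K)+\operatorname{int}D$, then $(\mathrm P_y)$ has nonnegative value. An optimal solution of $(\mathrm D_y^m)$ then shows that $y\in\Psi_m$.

(iv)⇒(i). We use the following case of the theorem of Fan et al. (1957): if the maximum of finitely many affine functions is nonnegative on a linear space, then so is some convex combination of them. For $K=X$ we have $K^+=\{0\}$. Hence, for the problems in (iv),
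$$0\notin f(X)+\operatorname{int}D\ \Longrightarrow\ \exists w'\in\operatorname{conv}_mE:\ \langle f,w'\rangle\ge0\text{ on }X.\tag{8}$$
Let $w\in B^{(n)}$. We must show that $w\in\operatorname{conv}_mE$.

If $n=\infty$, let $f$ be the inclusion of $X:=\ker w$ into $Y$. Then (8) applies, and $w'$ vanishes on $\ker w$. Since both functionals equal $1$ at $k$, we get $w'=w$.

Now let $n<\infty$. Choose $y_1,\dots,y_n\in Y$ that separate the points of $L(w)$. The elements of $L(w)$ vanish at $k$, so after subtracting multiples of $k$ we may assume $\langle y_i,w\rangle=0$ for all $i$. Then $w$ is an extreme point of the compact convex set
$$S:=\{v\in B\mid\langle y_i,v\rangle=0,\ i=1,\dots,n\}.$$
Given $b\in Y$, put $t:=\max_{v\in S}\langle b,v\rangle$ and
$$f(x):=b-tk+\sum_{i=1}^nx_iy_i,\qquad x\in\mathbb R^n.$$
A maximizer $v$ satisfies $\langle f,v\rangle\equiv0$, so (8) applies. The resulting $w'$ belongs to $S$ and satisfies $\langle b,w'\rangle\ge t$.

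As $b$ was arbitrary, $S$ is the closed convex hull of the compact set $S\cap\operatorname{conv}_mE$. By Milman's converse to the Krein–Milman theorem (see Phelps 2001), this compact set contains $\operatorname{ext}S$. In particular, it contains $w$. $\square$

### 5.3 Duality assertions for weakly minimal elements

Put $U:=f(K)+\operatorname{int}D$ and $\overline U:=\operatorname{cl}(f(K)+D)$. We shall use the equivalence
$$y\in\overline U\iff y+\operatorname{int}D\subseteq U.\tag{9}$$
Indeed, if $y\in\overline U$ and $d\in\operatorname{int}D$, then the neighbourhood $y+d-\operatorname{int}D$ of $y$ meets $f(K)+D$, so $y+d\in U$. Conversely, $y$ is the limit of $y+tk$ as $t\downarrow0$.

**Theorem 12** (Weak and strong duality) *Let (VP) be admissible. Then $f(K)\cap(\Psi_m-\operatorname{int}D)=\emptyset$ for every $m$. If $\dim K\le n$ and $m\ge\kappa_n(D)$, the following are equivalent for $x_0\in K$:*

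*(i) $x_0$ is weakly efficient for (VP).*

*(ii) There are $x^*\in K^+$ and $u_1,\dots,u_m\in E$ such that $x_0$ is weakly efficient, w.r.t. $\mathbb R^m_+$, for $(\langle f,u_1\rangle,\dots,\langle f,u_m\rangle)$ on $\{x\mid\langle x,x^*\rangle\ge0\}$.*

*(iii) $f(x_0)\in\operatorname{WMAX}(\Psi_m,D)$.*

**Proof** The first assertion restates (7). Condition (i) means $f(x_0)\notin U$, and (ii) means $f(x_0)\in\Psi_m$. These are equivalent by Theorem 11. By the first assertion, every element of $f(K)\cap\Psi_m$ is weakly maximal in $\Psi_m$, so (ii) and (iii) are equivalent. $\square$

**Theorem 13** (Converse duality) *Let (VP) be admissible, $\dim K\le n$ and $m\ge\kappa_n(D)$. Then*
$$\operatorname{WMAX}(\Psi_m,D)=\operatorname{WMIN}(\operatorname{cl}(f(K)+D),D).$$
*If $f(K)+D$ is closed, then for every $y\in\operatorname{WMAX}(\Psi_m,D)$ there is a weakly efficient $x_0\in K$ with $f(x_0)\le_Dy$.*

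**Proof** Since $\Psi_m=Y\setminus U$, equivalence (9) shows that the left-hand side is $\overline U\setminus U$. It also gives $\overline U+\operatorname{int}D=U$, so the right-hand side is the same set.

If $f(K)+D$ is closed and $y\in\overline U\setminus U$, then $f(x_0)\le_Dy$ for some $x_0\in K$. From $U+D=U$ we conclude that $f(x_0)\notin U$. $\square$

**Remark 14** The closedness assumption cannot be omitted, as $f(x)=e^{-x}$ with $K=D=\mathbb R_+$ shows.

No ideal point has been used, because the reference point of the scalarization moves with $y$. This part of the argument is elementary and also covers the case $\kappa_\infty(D)=\infty$. Indeed, replace the finite maximum in the definition of $\Psi_m$ by $\varphi(f(x)-y)$. Lemma 10, applied to the open convex set $f^{-1}(y-\operatorname{int}D)$, shows that the resulting set is $Y\setminus U$. Section 4 is needed for the passage to $\kappa_n(D)$ criteria.

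## 6 Special ordering cones

### 6.1 Polyhedral cones

Let $D$ be polyhedral. Then $p:=\dim Y$ is finite, and $B$ is a polytope with vertex set $E$. A face of dimension $r$ is not covered by finitely many simplices with at most $r$ vertices. Together with Proposition 5, this gives
$$\kappa_n(D)=\min\{n+1,p\}.$$

In this case the dual can be written in the variables $(w,x^*)\in D^+\times K^+$ of convex duality. For $w\in B$, put
$$\mathcal S(w):=\{S\subseteq E\mid w\in\operatorname{conv}S\}.$$

**Theorem 15** (Multiplier theorem) *Let $D$ be polyhedral, let (VP) be admissible with $\dim K\le n$, and let $y\notin f(K)+\operatorname{int}D$. Then there are $w\in B^{(n)}$ and $x^*\in K^+$ such that*
$$\inf_{\langle x,x^*\rangle\ge0}\ \max_{u\in S}\langle f(x)-y,u\rangle\ge0\qquad\text{for every }S\in\mathcal S(w).$$

**Proof** Assume $y=0$. The sets
$$G_S:=\{x\in X\mid\langle f(x),u\rangle<0\text{ for all }u\in S\}$$
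are open, and hence so are the convex sets $G(w):=\operatorname{conv}\bigcup_{S\in\mathcal S(w)}G_S$. By Lemma 10, it suffices to find $w\in B^{(n)}$ with $G(w)\cap K=\emptyset$.

Suppose there is none. Only finitely many families $\mathcal S(w)$ occur for $w\in B^{(n)}$. For each of them, choose a point of $G(w)\cap K$ and write it as a convex combination of points $x_j\in G_{E_j}$ with $E_j\in\mathcal S(w)$. The pairs $(x_j,E_j)$ obtained in this way satisfy the assumptions of Theorem 8 with $C=X$ and $m=|E|$. Hence $0\in f(K)+\operatorname{int}D$, a contradiction. $\square$

For a weakly efficient $x_0$ and $y=f(x_0)$, *every* decomposition of $w$ into extreme functionals thus certifies $x_0$, with one and the same $x^*$. Theorem 15 does not assert that $x_0$ minimizes $\langle f,w\rangle$. In fact, the number $p$ in Theorem 9 cannot be lowered for any polyhedral cone when $n\ge p-1$, even if arbitrary weighted sums are allowed as criteria.

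**Proposition 16** *Let $D$ be polyhedral and $p\ge2$. There are a ball $C\subset\mathbb R^{p-1}$ about $0$ and a quadratic $D$-quasiconvex function $f:C\to Y$ with the following properties: $f(0)=0$, the point $0$ is weakly efficient, and for any $w_1,\dots,w_{p-1}\in B$ some $x\in C$ satisfies $\langle f(x),w_i\rangle<0$ for all $i$.*

**Proof** Put $d:=p-1$, and choose faces $F_0\subset\dots\subset F_d=B$ with $\dim F_i=i$. Let $z_i$ be an affine function on $\operatorname{aff}B$ that vanishes on $F_{i-1}$ and is positive on $F_i\setminus F_{i-1}$. For $\varepsilon>0$, the map
$$v(w):=(\varepsilon^{-i}z_i(w)-1)_{i=1}^d$$
is an affine bijection from $\operatorname{aff}B$ onto $\mathbb R^d$. It sends the vertex $F_0$ to $e_0:=(-1,\dots,-1)$. For a vertex $u\in F_i\setminus F_{i-1}$, the direction of $v(u)$ tends to $e_i$ as $\varepsilon\to0$.

Define
$$T(v,x):=\sum_{i=1}^dv_i\,(|x|^2-px_i^2).$$
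For $i=0,\dots,d$, we have $T(e_i,x)=|x|^2$ on $e_i^\perp$. We may therefore fix $\varepsilon$ so small that the vectors $v(u)$, $u\in E$, positively span $\mathbb R^d$ and each $T(v(u),\cdot)$ is positive definite on $v(u)^\perp$. Then fix $\mu$ so large that each form $\mu T(v(u),x)-|x|^2$ is positive definite on $v(u)^\perp$.

The formula
$$\langle f(x),w\rangle:=v(w)\cdot x+\mu T(v(w),x)-|x|^2,\qquad w\in B,$$
is affine in $w$, so it defines $f(x)\in Y$. For $u\in E$ and large $\lambda$, the Hessian of $\exp(\lambda\langle f,u\rangle)$ at $0$ is positive definite. Thus all the functions $\langle f,u\rangle$ are quasiconvex on a small ball $C$, and $f$ is $D$-quasiconvex there. Moreover, $\max_{u\in E}v(u)\cdot x\ge c|x|$ for some $c>0$. After shrinking $C$, we have $\varphi\circ f\ge0$ on $C$, so $0$ is weakly efficient.

Let $w_1,\dots,w_d\in B$. If the vectors $v(w_i)$ are linearly independent, choose $h$ with $v(w_i)\cdot h=-1$ for all $i$, and take $x=th$ with $t>0$ small. Otherwise choose $h\ne0$ orthogonal to all $v(w_i)$, and choose $h'$ with $v\cdot h'=-\mu T(v,h)$ for all $v\in\mathbb R^d$. Then
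$$\langle f(th+t^2h'),w_i\rangle=-t^2|h|^2+O(t^3),$$
which is negative for small $t>0$. $\square$

### 6.2 Nonpolyhedral cones

For other cones, $\kappa_n(D)$ can be smaller than both $n+1$ and $\dim Y$.

**Example 17** Let $D$ be the cone of real positive semidefinite $q\times q$ matrices, and let $k$ be the identity. Then $E=\{\xi\xi^{\mathsf T}\mid|\xi|=1\}$. A matrix $w\in B$ of rank $r$ needs exactly $r$ elements of $E$, and $\dim L(w)=r(r+1)/2-1$. Hence
$$\kappa_n(D)=\max\{r\le q\mid r(r+1)/2\le n+1\}.$$
So the Barvinok–Pataki number, of order $\sqrt{2n}$, is also the optimal number of criteria for $D$-quasiconvex, $D$-uppsc matrix functions.

**Example 18** Let $Y$ be the space of polynomials of degree at most $q\ge2$, let $D$ consist of those that are nonnegative on $[0,1]$, and let $k=1$. Then $B$ consists of the integrals against probability measures on $[0,1]$, and $E$ consists of the point evaluations.

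Put $l:=\lfloor q/2\rfloor$. Gaussian quadrature gives $B=\operatorname{conv}_{l+1}E$. For distinct $t_i\in(0,1)$, the polynomial $t(1-t)\prod_{i=1}^{l-1}(t-t_i)^2$ exposes a face of $B$ that is a simplex with $l+1$ vertices. Considering its faces and using Proposition 5, we obtain
$$\kappa_n(D)=\min\{n+1,\ l+1\}.$$

In particular, let $K\subseteq X$ be any nonempty convex set. Suppose that $g(x,t)=\sum_{j=0}^qc_j(x)t^j$ has continuous coefficients on $K$ and is quasiconvex in $x$ for each $t\in[0,1]$. Proposition 3 and Theorem 9 give the minimax formula
$$\inf_{x\in K}\ \max_{t\in[0,1]}g(x,t)=\max_{t_0,\dots,t_l\in[0,1]}\ \inf_{x\in K}\ \max_{0\le i\le l}g(x,t_i).$$

The last example shows that the face lattice of $D^+$ does not determine the optimal number of criteria.

**Example 19** For $0<\alpha<\pi/3$, let $E$ be the union of the arcs
$$A_j:=\{e^{i\vartheta}\mid|\vartheta-2\pi j/3|\le\alpha\}\subset\mathbb C,\qquad j=0,1,2,$$
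and let $D_\alpha\subset\mathbb R^3$ be the cone whose dual has base $B=\operatorname{conv}E$. These bases have isomorphic face lattices. We claim that, for $n\ge2$,
$$\kappa_n(D_\alpha)=3\ \text{ if }\alpha<\pi/6,\qquad\kappa_n(D_\alpha)=2\ \text{ if }\alpha\ge\pi/6 .$$

Clearly $2\le\kappa_n(D_\alpha)\le3$. If $\alpha<\pi/6$, then $E\cap(-E)=\emptyset$, so $0\in B\setminus\operatorname{conv}_2E$.

Let $\alpha\ge\pi/6$, and suppose that $w\in B\setminus\operatorname{conv}_2E$. The Möbius map $\sigma(z):=(w-z)/(1-\bar wz)$ exchanges the endpoints of each chord through $w$. Hence the six arcs $A_j$ and $\sigma(A_j)$ are disjoint, and $\sigma$ shifts them by three places in cyclic order. So the arcs $A_j$ are either consecutive or alternate with their images.

In the first case, $E$ lies in an open half-plane whose boundary contains $w$, contrary to $w\in B$. In the second case, $\sigma(A_j)$ lies in the open gap opposite $A_j$, whose half-length is $\pi/3-\alpha\le\alpha$. Thus $-\sigma$ maps each $A_j$ into its relative interior. It then has three fixed points without being the identity, which is impossible for a Möbius map.

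## 7 Conclusion

For $D$-quasiconvex, $D$-uppsc problems with $\dim K\le n$, exact surrogate duality requires one linear constraint and precisely $\kappa_n(D)$ criteria from $E$, the same number as for affine problems (Theorem 11). The resulting dual needs no ideal point, and it satisfies strong duality and converse duality up to closure (Theorems 12 and 13).

Some questions remain open. We have proved the multiplier theorem only for polyhedral cones. Theorem 8 concerns finite coverings, and we do not know whether a single multiplier $w$ exists in general. If arbitrary elements of $D^+$ are allowed as criteria in Theorem 9, the optimal number is at most $\kappa_n(D)$; we have determined it only for polyhedral cones with $n\ge\dim Y-1$. Finally, our results concern weakly minimal elements, and the proof of Theorem 8 is not constructive. It would be useful to have an algorithm that finds the certifying criteria.
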